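# Limits of Universal Polar Coding over Large Prime Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much compression survives when one polar storage set must serve every memoryless source of bounded entropy. The setting is Arıkan's $2\times2$ kernel over a prime field $\mathbb F_a$, with successive cancellation decoding by a decoder that may know the source. For $a=2$, rate $R$ suffices for all distributions of entropy at most $R$. For $a=3$, Abbe found two distributions that force a loss of $0.003$. We show that, for fixed $R\in(0,1)$ and $a\to\infty$, the best rate is $1-(\log a)^{-1+o(1)}$. A universal code therefore saves only $(\log a)^{o(1)}$ bits per symbol, where $(1-R)\log_2a$ bits could be saved.

Finite families are also treated. Sources of entropies $R_1,\dots,R_d$ can share a storage set of rate $1-\prod_i(1-R_i)$ over every prime field, and this bound is sharp as $a\to\infty$.

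## I. Introduction

A polar code is constructed for one distribution. Abbe [1] asked whether it can nevertheless match the universality of the method of types, which compresses at rate $R$ every memoryless source of entropy at most $R$. For binary sources, the sets of components to be stored are nested, and rate $R$ is enough. For ternary sources, he gave two distributions of entropy at most $0.8143$ whose common rate is at least $0.8174$ [1, Prop. 1]. We show that over large prime fields this loss grows until almost no compression remains, and we find the order of what does remain.

### A. Source polarization

Throughout, $a$ is prime, $A=\log_2a$, and entropies are in base $a$. A *source* is a pair $W=(X,Y)$, with $X\in\mathbb F_a$ and with side information $Y$ in a countable set. We write $H(W)=H(X|Y)$. A distribution $p$ on $\mathbb F_a$ is a source with constant $Y$.

Let $n=2^\ell$, take $n$ independent copies of $W$, and put $U^n=X^nG_n$, where $G_n=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes\ell}$. Fix $\delta\in(0,1)$. The *storage set* of $W$ is
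$$\mathcal S_{\delta,n}(W)=\{i: H(U_i|U^{i-1},Y^n)\ge\delta\}.$$

**Theorem 1** ([2], [3], [4]). *For every source, $|\mathcal S_{\delta,n}(W)|/n\to H(W)$.*

The successive cancellation (SC) decoder estimates each unstored $U_i$ from $(U^{i-1},Y^n)$. If an index of $\mathcal S_{\delta,n}(W)$ is not stored, its error probability is bounded away from zero. As in [1, Sec. V-C], the rate needed for a class $D$ of sources is therefore
$$C_{\rm pol}(D)=\liminf_{n\to\infty}\frac1n\Big|\bigcup_{W\in D}\mathcal S_{\delta,n}(W)\Big|.$$
All our bounds also hold with $\limsup$ in this definition.

This covers channels as well. Let $X$ be a uniform channel input and $Y$ the output, so that the transmitted word is $U^nG_n^{-1}$. Then $1-C_{\rm pol}$ is the compound capacity of polar codes under SC decoding. An additive noise channel has the same storage set as its noise [1, Sec. III].

### B. Goals

We study the classes
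$$B_R=\{p:H(p)\le R\}\ \subseteq\ \bar B_R=\{W:H(W)\le R\}.$$

The closest earlier results are those of [1] and of Hassani, Korada and Urbanke [5]. The latter introduced the compound capacity of polar codes, and placed it between $0.404$ and $0.4817$ for the binary symmetric-output channels of capacity $1/2$. Sufficient conditions for nested storage sets are given by the convolution order of [1] and the less noisy order [6]. Universality can be restored by changing the construction [7], [8]; here the transform and the decoder are the standard ones.

The speed of polarization of a single source has been studied over prime fields [9], and on the circle, where it is slow [10]. Our examples exploit a similar slowness. To our knowledge, the behavior of $C_{\rm pol}(B_R)$ for large $a$ was not known.

## II. Results

The main result combines Theorem 3 (Section IV-C) and Theorem 4 (Section V). For fixed $R,\delta\in(0,1)$, there is a constant $c$ such that, for all sufficiently large primes $a$,
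$$\boxed{\ \frac{e^{-c\sqrt{\ln A}}}{A}\ \le\ 1-C_{\rm pol}(\bar B_R)\ \le\ 1-C_{\rm pol}(B_R)\ \le\ \frac{e^{c\sqrt{\ln A}}}{A}.\ }\tag{1}$$
The exponent of $A$ does not depend on $R$. In channel terms, the compound capacity of polar codes under SC decoding, over all $a$-ary channels of symmetric capacity at least $1-R$, is $(\log a)^{o(1)}$ bits. The lower bound in (1) is exponentially larger than what the convolution order can give (Remark 1).

Theorem 2 (Section IV-B) gives the worst case for a fixed number of sources as $a\to\infty$. For example, two sources of entropy $1/2$ never need rate above $3/4$, and they can need any smaller rate.

## III. Mathematical preliminaries

**Definition 1** (Polar steps). From two independent copies of $W$, define
$$W^-=\big(X_1+X_2,\,(Y_1,Y_2)\big),\qquad W^+=\big(X_2,\,(X_1+X_2,Y_1,Y_2)\big).$$
For a word $\sigma\in\{-,+\}^\ell$, the source $W^\sigma$ is obtained by applying the letters from left to right. The *walk* of $\sigma$ is $S_u$, the number of minus signs less the number of plus signs among its first $u$ letters. The *density* of a set of words of equal length is its probability under the uniform distribution.

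The chain rule gives
$$H(W^-)+H(W^+)=2H(W).\tag{2}$$
Moreover, $H(U_i|U^{i-1},Y^n)=H(W^\sigma)$, where $\sigma$ is the binary expansion of $i-1$ with $-$ for $0$. We identify indices with words. This formula shows that $H(W^\sigma)$ cannot increase when $Y$ is enlarged. It also shows that $H(W^\sigma)$ is unchanged when a function of $Y$ is added to $X$.

We write TV for total variation distance. Coupling a distribution $\rho$ on $\mathbb F_a$ optimally with the uniform one and applying Fano's inequality gives
$$H(\rho)\ge1-\mathrm{TV}(\rho,\mathrm{unif})-1/A.\tag{3}$$

Let $\mathcal N(c,v)$ be the law on $\mathbb Z$ with mass proportional to $e^{-(x-c)^2/2v}$. The next lemma collects standard smoothing facts (cf. [11]).

**Lemma 1.** *Let $L\ge1$, and let $G_1\sim\mathcal N(c_1,v)$ and $G_2\sim\mathcal N(c_2,v)$ be independent.*

1. *Given $G_1+G_2$, the law of $G_2$ is $\mathcal N(c,v/2)$ for some $c$.*
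2. *If $b\ge1$ is an integer and $v\ge Lb^2$, then $G_1+bG_2$ is within TV distance $e^{-L}$ of $\mathcal N(c_1+bc_2,(1+b^2)v)$.*
3. *If $v\ge La^2$, then $G_1\bmod a$ is within TV distance $e^{-L}$ of uniform.*
4. *If $v\ge1$, then $\mathcal N(0,v)$ has entropy at most $\frac12\log_2v+3$ bits.*

*Proof.* Part 1 follows by completing the square. Poisson summation gives
$$\sum_{x\in\mathbb Z}e^{-(x-c)^2/2v'}=\sqrt{2\pi v'}\Big(1+2\sum_{k\ge1}e^{-2\pi^2v'k^2}\cos2\pi kc\Big).\tag{4}$$
For $v'\ge L/2$, the bracket is within $3e^{-\pi^2L}$ of $1$. In part 2, the mass of each point is proportional to its mass under the stated law times a sum (4) with $v'=v/(1+b^2)$. In part 3, it is proportional to a sum (4) with $v'=v/a^2$. Both TV distances are thus at most $6e^{-\pi^2L}\le e^{-L}$.

Finally, (4) is largest at $c=0$. Hence $G\sim\mathcal N(0,v)$ satisfies $\mathbb Ee^{tG}\le e^{vt^2/2}$, so $\mathbb EG^2\le v$. Its entropy in nats is the logarithm of the normalizing sum plus $\mathbb EG^2/2v$, which gives part 4. ∎

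## IV. Non-universality of $a$-ary source polar codes

### A. Sources with Gaussian digits

A polar step doubles or halves the variance of a Gaussian, so its entropy follows the walk. A source with $r$ independent Gaussian digits moves $r$ times as fast. When two digits grow until they overlap, they merge and the speed drops. We arrange for these merges to happen at maxima of the walk. Entropy is then gained quickly and lost slowly.

In this section, $T=\lceil A^3\rceil$ and $L=A^4$.

**Definition 2** (Schedules). A *schedule* consists of integers $K\ge1$ with $2^K\le A$, $w_0\ge1$, and $0\le m_0\le\dots\le m_{K-1}$. Put
$$w_{k+1}=2w_k+m_k,\qquad b_k=\lceil2^{(w_k+m_k)/2}\rceil,\qquad b_I=\prod_{k\in I}b_k.$$
Its distribution $p$ is the law of
$$\sum_{I\subseteq\{0,\dots,K-1\}}b_IG_I \bmod a,\qquad G_I\overset{\rm iid}\sim\mathcal N(0,4L2^{w_0}).$$
A word of length $T$ *follows* the schedule if there are times $t_0\le\dots\le t_{K-1}\le T$ such that, for each $k$, we have $S_{t_k}=m_k$ and $S_u\ge-w_k$ for all $u\le t_k$.

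By Lemma 1,
$$H(p)\le\frac{2^K(w_0+4\log_2A+8)}{2A}.\tag{5}$$
This bound does not involve the levels $m_k$.

**Lemma 2.** *Let $a$ be sufficiently large. If $w_K+m_{K-1}\ge2A$ and $\sigma$ follows the schedule, then $H(p^\sigma)\ge1-2/A$. Consequently, for every $\ell\ge T$, all but a fraction $2/((1-\delta)A)$ of the extensions of $\sigma$ to length $\ell$ belong to $\mathcal S_{\delta,n}(p)$.*

*Proof.* Say that a source has type $(k,v,\varepsilon)$ if its law is within TV distance $\varepsilon$ of a source $(\tilde X,\tilde Y)$ of the following form. There is a discrete variable $\Gamma$ that determines $\tilde Y$, and
$$\tilde X=\sum_{I\subseteq\{k,\dots,K-1\}}b_IG_I\bmod a,$$
where, given $\Gamma$, the $G_I$ are independent with laws $\mathcal N(c_I(\Gamma),v)$.

Put $\varepsilon_0=2^Ke^{-L}$, and let $W$ have type $(k,v,\varepsilon)$. Lemma 1 gives three rules.

- $W^+$ has type $(k,v/2,2\varepsilon)$. Take for the new $\Gamma$ the two old ones together with all the sums $G_I^{(1)}+G_I^{(2)}$.
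- If $v\ge L$, then $W^-$ has type $(k,2v,2\varepsilon+\varepsilon_0)$.
- If $k<K$ and $v\ge Lb_k^2$, then $W$ also has type $(k+1,(1+b_k^2)v,\varepsilon+\varepsilon_0)$. Replace each $G_I+b_kG_{I\cup\{k\}}$ by a single Gaussian.

Start from $p$, which has type $(0,4L2^{w_0},0)$. Follow $\sigma$, and use the third rule at the times $t_0,\dots,t_{K-1}$. We claim that at time $u$, after $k$ merges,
$$v\ge4L\,2^{w_k+S_u}.$$
Polar steps preserve this inequality, and the second rule applies because $S_u\ge-w_k$. At time $t_k$ we have $v\ge4L2^{w_k+m_k}\ge Lb_k^2$, so the third rule applies. It raises $v$ to at least $4L2^{2w_k+2m_k}=4L2^{w_{k+1}+m_k}$, which proves the claim.

After the last merge there is one Gaussian, with $v\ge La^2$. By Lemma 1, it can be replaced at cost $e^{-L}$ by a uniform variable independent of the side information. Such a source remains uniform under the remaining steps.

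Each error is doubled at most $T$ times, so the total error is at most $\varepsilon=(T+K+1)2^{T}\varepsilon_0\le1/(2A)$. The conditional laws of $p^\sigma$ are then, on average, within TV distance $2\varepsilon$ of uniform. Now (3) gives $H(p^\sigma)\ge1-2/A$. The last assertion follows from (2) and Markov's inequality applied to $1-H$. ∎

We also need a bound on exit times. From any starting point, simple random walk leaves $(-2A,2A)$ in expected time at most $5A^2$. Applying Markov's inequality to successive blocks of $\lceil10A^2\rceil$ steps gives, for large $a$,
$$\mathbb P\{|S_u|<2A\text{ for all }u\le T\}\le2^{-A/20}.\tag{6}$$

### B. Results for finitely many sources

**Theorem 2.** *For every prime $a$ and all sources $W_1,\dots,W_d$,*
$$C_{\rm pol}(\{W_1,\dots,W_d\})\le1-\prod_{i=1}^d(1-H(W_i)).$$
*For fixed $R_1,\dots,R_d\in(0,1)$, as $a\to\infty$ through the primes,*
$$\sup_{p_i\in B_{R_i}}C_{\rm pol}(\{p_1,\dots,p_d\})\ \longrightarrow\ 1-\prod_{i=1}^d(1-R_i).$$

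*Proof.* Revealing $X_1$ turns $W^-$ into a known shift of $W$. Forgetting $(X_1+X_2,Y_1)$ turns $W^+$ into $W$. Thus $H(W^{+\sigma})\le H(W^\sigma)\le H(W^{-\sigma})$ for every source and every word. Applying this after any prefix shows that the complement of a storage set is an increasing subset of $\{-,+\}^\ell$.

Harris's inequality [12] states that the density of an intersection of increasing sets is at least the product of their densities. Together with Theorem 1, this proves the first claim.

For the second, fix $M$ with $2^{-M}<\min_i\min(R_i,1-R_i)$, and put $\lambda_i=2A2^{-iM}$. Let $p_i$ come from the schedule
$$K=iM,\qquad w_0=\lfloor R_i\lambda_i-4\log_2A-8\rfloor,\qquad m_0=\dots=m_{K-1}=\lceil\lambda_i\rceil-w_0.$$
By (5), $H(p_i)\le R_i$. Also $w_K+m_0=2^K(w_0+m_0)\ge2A$.

Let $E_i$ be the event that the walk leaves the $i$th interval $(-w_0,m_0)$ through its upper end. If this happens by time $T$, the word follows the $i$th schedule.

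The endpoints of the $i$th interval are $(-R_i+o(1))\lambda_i$ and $(1-R_i+o(1))\lambda_i$, so the intervals are nested. On leaving interval $i+1$, the walk is within $2^{-M}\lambda_i+1$ of zero. By gambler's ruin, $E_i$ then fails with conditional probability at most $1-R_i+2^{-M}+o(1)$. The same bound holds unconditionally for $E_d$. Lemma 2 and (6) give
$$1-C_{\rm pol}(\{p_1,\dots,p_d\})\le\prod_i(1-R_i+2^{-M})+o(1).$$
Let $a\to\infty$ and then $M\to\infty$. ∎

### C. Results for the entropy ball

**Theorem 3.** *For $R,\delta\in(0,1)$, there is a constant $c$ such that, for all sufficiently large primes $a$,*
$$1-C_{\rm pol}(B_R)\le e^{c\sqrt{\ln A}}/A.$$

*Proof.* Put $w_0=\lceil\log_2A\rceil$, and let $K$ be the largest integer with $3\cdot2^Kw_0\le RA$. Then $K\le w_0$ and $2^Kw_0>RA/6$. By (5), every schedule with these values of $K$ and $w_0$ gives a distribution in $B_R$.

We choose the levels according to the word. For an infinite walk, define recursively
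$$\tau_k=\min\{u:S_u=-w_k\},\qquad m_k=\max_{u\le\tau_k}S_u,\qquad w_{k+1}=2w_k+m_k.\tag{7}$$
For a word of length $T$, use the same recursion with $\min(\tau_k,T)$ in place of $\tau_k$. The word follows its own schedule, with $t_k$ the first visit to $m_k$. So Lemma 2 applies whenever $w_K\ge2A$.

Suppose instead that $w_K<2A$. If $\tau_{K-1}>T$, the event in (6) occurs. Otherwise no truncation took place, and the infinite walk also has $w_K<2A$. Since
$$w_K=2^Kw_0\,\Pi,\qquad \Pi:=\prod_{k<K}\Big(1+\frac{m_k}{2w_k}\Big),$$
this forces $\Pi<12/R$. We bound the probability of this event for the infinite walk.

Condition on the walk up to time $\tau_{k-1}$, where $\tau_{-1}=0$. Then $w_k$ is known, and the walk is at a height in $[-w_k/2,0]$. For $\alpha>0$, it reaches $\lceil\alpha w_k\rceil$ before $-w_k$ with probability at least
$$\frac{w_k/2}{(1+\alpha)w_k+1}\ge\frac12\Big(1-\alpha-\frac1{w_0}\Big).$$
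Hence, conditionally and for $\theta>1$,
$$\mathbb E\Big(1+\frac{m_k}{2w_k}\Big)^{-\theta}=\int_0^\infty\mathbb P\{m_k<\alpha w_k\}\,\frac\theta2\Big(1+\frac\alpha2\Big)^{-\theta-1}d\alpha\le\frac12\Big(1+\frac1{w_0}+\frac2{\theta-1}\Big).$$
Take $\theta=1+\sqrt K$, multiply over $k$, and apply Markov's inequality:
$$\mathbb P\{\Pi<12/R\}\le(12/R)^{1+\sqrt K}\,2^{-K}e^{1+2\sqrt K}.$$
Using $2^{-K}<6w_0/(RA)$, we find that for every $n\ge2^T$ the density of indices outside all the storage sets is at most
$$\frac{6w_0}{RA}(12/R)^{1+\sqrt K}e^{1+2\sqrt K}+2^{-A/20}+\frac2{(1-\delta)A}.$$
Since $K\le w_0=O(\ln A)$, the theorem follows. ∎

## V. Universality in polarization

We now construct a set of indices that no source in $\bar B_R$ needs to store.

**Theorem 4.** *For $R\in(0,1)$, there is a constant $c$ such that, for all sufficiently large primes $a$ and all $\delta\in(0,1)$,*
$$1-C_{\rm pol}(\bar B_R)\ge e^{-c\sqrt{\ln A}}/A.$$

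The words we use have three parts, none of which depends on the source.

1. A prefix, from a set of density $e^{-O(\sqrt{\ln A})}$, makes some nontrivial character of $X$ nearly predictable.
2. A descent of the walk, from a set of density $\Omega(1/A)$, makes $X$ itself nearly predictable.
3. A final part, from a set of density about $1/2$ or more, drives the entropy to zero.

The difficulty lies in the first part, because a source of entropy $R$ may have no large Fourier coefficient. We measure its spread by an entropy functional instead.

### A. An entropy envelope

**Definition 3** (Envelope). For independent sources $W=(X,Y)$ and $V=(X',Y')$, let $V*W=(X+X',(Y,Y'))$ and
$$\kappa(W,V)=H(V*W)-H(V)=I(X;X+X'|Y,Y').$$
For $\lambda\ge1$ and $x\in\mathbb Z$, put
$$\chi_\lambda(W)=\inf_V\,[H(V)+\lambda\,\kappa(W,V)],\qquad f_x(W)=\chi_{1+2^x}(W).$$

Taking $V$ uniform shows that $0\le f_x\le1$. Also, $f_x$ is nondecreasing in $x$. If $f_x(W)$ is bounded away from $1$ for a large $x$, then $W$ can be hidden inside a noise that is far from uniform.

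The next proof uses the Kaimanovich–Vershik inequality [13] and a form of the fibring inequality of Gowers, Green, Manners and Tao [14]. The idea of minimizing a penalized entropy over auxiliary variables also comes from [14].

**Lemma 3.** *Let $J$ be geometric, with $\mathbb P\{J=i\}=2^{-i-1}$ for $i\ge0$. For every source $W$ and every $x\in\mathbb Z$,*
$$f_{x-1}(W^-)\le f_x(W)+2^{-x},\qquad \mathbb Ef_{x+J}(W^+)\le f_x(W).$$

*Proof.* Fix $V$, and put $\kappa_1=\kappa(W,V)$ and $\kappa_2=\kappa(W,V*W)$. Data processing gives $\kappa_2\le\kappa_1$. Since $W^-=W*W$, we have $\kappa(W^-,V)=\kappa_1+\kappa_2$. Hence $\chi_\lambda(W^-)\le\chi_{2\lambda}(W)$. The definition also gives $\chi_{\lambda+1}\le(1+1/\lambda)\chi_\lambda$. Therefore
$$f_{x-1}(W^-)\le\chi_{2+2^x}(W)\le f_x(W)+2^{-x}.$$

For the second inequality, test $\chi_{2\lambda-1}(W)$ with both $V$ and $V*W$, and average. As $H(V*W)=H(V)+\kappa_1$,
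$$\chi_{2\lambda-1}(W)\le H(V)+\lambda\kappa_1+(\lambda-\tfrac12)\kappa_2\le H(V)+\lambda\,\kappa(W^-,V).$$
Taking the infimum gives
$$\chi_{2\lambda-1}(W)\le\chi_\lambda(W^-).\tag{8}$$

Next, $V^-*W^-$ equals $(V*W)^-$. The source $V^+*W^+$ is $(V*W)^+$ with additional side information. By (2), applied to $V*W$ and to $V$,
$$\kappa(W^-,V^-)+\kappa(W^+,V^+)\le2\kappa(W,V).$$
Using (2) for $V$ once more,
$$\chi_\lambda(W^-)+\chi_\lambda(W^+)\le2\chi_\lambda(W).\tag{9}$$
For $\lambda=1+2^x$, inequalities (8) and (9) give
$$f_x(W)\ge\tfrac12f_x(W^+)+\tfrac12f_{x+1}(W).$$
Iterating on the last term proves the claim. ∎

Note that $\mathbb EJ=1$. Thus a minus step costs one unit of $x$, and a plus step returns one unit on average. This exact balance is what allows us to use nearly unbiased words.

**Lemma 4.** *Let $+^j$ be the word of $j\ge1$ plus signs. Then $\chi_\lambda(W^{+^j})\le(1+\lambda2^{1-j})H(W)$.*

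*Proof.* The source $W^{+^j}$ is built from $2^j$ copies of $W$, and its variable is that of one copy, say $(X_0,Y_0)$. By induction, the variable of each copy equals $\pm X_0$ plus a function of the side information. At each step the two halves receive opposite sign patterns, so the sign is minus for $r=2^{j-1}$ copies. The side information therefore determines $Y_0$ and the pairs $O_i=(X_0+X_i,Y_i)$ for these $r$ copies.

Take for $V$ one more copy of $W$, giving a pair $O_{r+1}$. Discarding side information,
$$\kappa(W^{+^j},V)\le I(X_0;O_{r+1}|Y_0,O^r).$$
The $O_i$ are i.i.d. given $(X_0,Y_0)$. Hence the terms $I(X_0;O_{i+1}|Y_0,O^i)$ are nonincreasing in $i$, and their sum is at most $H(W)$. So $\kappa(W^{+^j},V)\le H(W)/r$. ∎

From now on, $x_*=\lceil5\log_2A\rceil$, and $a$ is sufficiently large in terms of $R$.

**Lemma 5.** *There is a set $\mathcal P$ of words of a common length, of density at least $e^{-O_R(\sqrt{x_*})}$, such that*
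$$f_{x_*}(W^\sigma)\le(1+R)/2\qquad\text{for all }\sigma\in\mathcal P\text{ and }W\in\bar B_R.$$

*Proof.* Put $\eta=(1-R)/14$, $s=x_*^{-1/2}\le1/4$ and $\zeta=1-s$. Define
$$x_1=\Big\lceil\log_{3/2}\frac1{\eta s^2}\Big\rceil,\qquad x_0=x_1+\Big\lceil\frac1s\ln\frac1\eta\Big\rceil,$$
$$j=x_0+2+\Big\lceil\log_2\frac1\eta\Big\rceil,\qquad t=\Big\lceil\frac{2x_*}s\Big\rceil.$$
For $W\in\bar B_R$ and $W'=W^{+^j}$, Lemma 4 gives $f_{x_0}(W')\le R+\eta$.

Fix a word $\sigma$ of length $t$. Define a random sequence starting at $\xi_0=x_0$: subtract $1$ at each minus sign, and add an independent copy of $J$ at each plus sign. Let $\tau$ be the first time that $\xi_u\le x_1$. By Lemma 3, the variables $M_u=f_{\xi_u}(W'^{\,\sigma_1\cdots\sigma_u})$ satisfy
$$\mathbb E[M_{u+1}|\xi_0,\dots,\xi_u]\le M_u+2^{-\xi_u}.$$
If $\tau>t$ and $\xi_t\ge x_*$, then $f_{x_*}(W'^{\,\sigma})\le M_{t\wedge\tau}$. In every case it is at most $1$. Optional stopping therefore gives
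$$f_{x_*}(W'^{\,\sigma})\le R+\eta+\Delta(\sigma),\tag{10}$$
where
$$\Delta(\sigma)=\mathbb P\{\tau\le t\}+\mathbb P\{\xi_t<x_*\}+\mathbb E\sum_{u<t\wedge\tau}2^{-\xi_u}.$$
The quantity $\Delta(\sigma)$ does not depend on the source.

Now draw $\sigma$ from the law $Q$ with independent letters and $Q(+)=\frac12+s$. Since $\mathbb E\zeta^J=1/(1+s)$, the increments of $\xi$ are i.i.d. with
$$\mathbb E\zeta^{\xi_{u+1}-\xi_u}=\frac{\frac12-s}{1-s}+\frac{\frac12+s}{1+s}=\frac{1-2s^2}{1-s^2}\le1-s^2.$$
Each of the three terms of $\Delta$ has $Q$-average at most $\eta$:

- The maximal inequality for the supermartingale $\zeta^{\xi_u}$ bounds the first by $\zeta^{x_0-x_1}\le\eta$.
- Markov's inequality bounds the second by $\zeta^{x_0-x_*}(1-s^2)^t\le\eta\, e^{2sx_*-s^2t}\le\eta$.
- For $u<\tau$ we have $2^{-\xi_u}\le(3/2)^{-x_1}\zeta^{\xi_u}$. This bounds the third by $(3/2)^{-x_1}s^{-2}\le\eta$.

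Thus $\mathcal E=\{\sigma:\Delta(\sigma)\le6\eta\}$ has $Q(\mathcal E)\ge1/2$. On $\mathcal E$, the right side of (10) is at most $(1+R)/2$.

The likelihood ratio of $Q$ to the uniform law has second moment $(1+4s^2)^t$ under the uniform law. By Cauchy–Schwarz, $\mathcal E$ has density at least $\frac14e^{-4s^2t}$. Let $\mathcal P$ consist of $+^j$ followed by a word of $\mathcal E$. Both $j$ and $s^2t$ are $O_R(\sqrt{x_*})$, which proves the lemma. ∎

### B. From the envelope to one frequency

**Definition 4.** Write $e(x)=e^{2\pi ix/a}$. For $\omega\in\mathbb F_a$, put
$$F_\omega(W)=\mathbb E\big|\mathbb E[e(\omega X)|Y]\big|^2,\qquad\gamma_\omega(W)=1/F_\omega(W)-1.$$

A related Fourier parameter is used in [15]. If $\bar X$ is a conditionally independent copy of $X$ given $Y$, then
$$1-F_\omega(W)=\tfrac12\mathbb E|e(\omega X)-e(\omega\bar X)|^2.\tag{11}$$

**Lemma 6.** *If $f_{x_*}(W)\le(1+R)/2$, then $\gamma_\omega(W)\le A^{-3}$ for some $\omega\ne0$.*

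*Proof.* Choose $V=(X',Y')$ with $H(V)\le1-(1-R)/3$ and $\kappa(W,V)\le2^{-x_*}\le A^{-5}$. Let $\rho$ be the conditional law of $X'$ given $Y'$, and put $g_x=\sqrt{\rho(\cdot-x)}\in\ell^2(\mathbb F_a)$. Let $g$ be the square root of the conditional law of $X+X'$ given $(Y,Y')$.

Relative entropy in nats dominates the squared distance between square roots. Given $(Y,Y')$, the vectors $g_X$ and $g_{\bar X}$ are i.i.d. and $g$ is fixed. Hence
$$\kappa(W,V)\ln a\ge\mathbb E\|g_X-g\|^2\ge\tfrac12\mathbb E\|g_X-g_{\bar X}\|^2=\sum_\omega\mu(\omega)\big(1-F_\omega(W)\big).$$
The last equality uses Parseval's identity and (11), with the probability distribution
$$\mu(\omega)=\frac1a\,\mathbb E\Big|\sum_x\sqrt{\rho(x)}\,e(\omega x)\Big|^2.$$
Now $\mu(0)$ is the mean squared Bhattacharyya coefficient of $\rho$ and the uniform law. It is therefore at most $1-\mathbb E\,\mathrm{TV}(\rho,\mathrm{unif})^2$. By (3),
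$$\mathbb E\,\mathrm{TV}(\rho,\mathrm{unif})\ge(1-R)/3-1/A\ge(1-R)/4.$$
So $\mu$ gives mass at least $(1-R)^2/16$ to the nonzero frequencies. One of them satisfies $1-F_\omega(W)\le16(1-R)^{-2}A^{-4}$, which is enough for large $a$. ∎

**Lemma 7.** *If $\gamma=\gamma_\omega(W)$ is finite, then $\gamma_\omega(W^-)=2\gamma+\gamma^2$ and $\gamma_\omega(W^+)\le\gamma/2$.*

*Proof.* Put $F=F_\omega(W)$ and $\phi_i=\mathbb E[e(\omega X_i)|Y_i]$. The conditional mean for $W^-$ is $\phi_1\phi_2$, so $F_\omega(W^-)=F^2$.

The variable $\psi=\phi_2+e(\omega(X_1+X_2))\overline{\phi_1}$ is a function of the side information of $W^+$. By independence,
$$\mathbb E[e(\omega X_2)\bar\psi]=2F,\qquad\mathbb E|\psi|^2=2F+2F^2.$$
Cauchy–Schwarz gives $F_\omega(W^+)\ge2F/(1+F)$, which is the second claim. ∎

### C. Proof of Theorem 4

*Prefix.* Let $W\in\bar B_R$, and apply a word of $\mathcal P$. By Lemmas 5 and 6, the resulting source has $\gamma_\omega\le A^{-3}$ for some $\omega\neq0$. The frequency may depend on $W$, but the words below do not.

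*Descent.* Put $N=\lceil5A\rceil$. Let $\mathcal D$ be the set of words of length $N^2$ whose walk never exceeds $0$ and ends at or below $-N$. By the reflection principle, its density is
$$\mathbb P\{S_{N^2}\le-N\}-\mathbb P\{S_{N^2}\ge N+2\}=\mathbb P\{S_{N^2}=N\}=\Omega(1/A).$$
For large $a$ we have $(1+A^{-3})^{N^2}\le2$. By Lemma 7 and induction, after $u$ letters of a word of $\mathcal D$,
$$\gamma_\omega\le A^{-3}\,2^{S_u}(1+A^{-3})^u\le2A^{-3}.$$
At the end of the word, the first of these bounds gives $\gamma_\omega\le a^{-5}$.

*Final part.* We use the Bhattacharyya parameter, as in [3]:
$$Z(W)=\sum_{h\ne0}Z_h(W),\qquad Z_h(W)=\sum_{x,y}\sqrt{P(x,y)P(x+h,y)}.$$
Direct substitution gives $Z_h(W^+)=Z_h(W)^2$. Also $1+Z(W)=\sum_y\big(\sum_x\sqrt{P(x,y)}\big)^2$. Subadditivity of the square root, and comparison with the Rényi entropy of order $1/2$, then give
$$Z(W^+)\le Z(W)^2,\qquad Z(W^-)\le2Z(W)+Z(W)^2,\qquad H(W)\le Z(W).\tag{12}$$

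Since $a$ is prime and $\omega\neq0$, we have $|e(\omega x)-e(\omega x')|\ge4/a$ for $x\ne x'$. By Cauchy–Schwarz and (11),
$$Z\le a\sqrt{\mathbb P\{X\ne\bar X\}}\le a^2\sqrt{\gamma_\omega}.$$
So $Z\le a^{-1/2}$ after the descent.

Append uniform letters. Define $z_0=a^{-1/2}$, and update $z$ to $z^2$ at a plus sign and to $2z+z^2$ at a minus sign. By (12), $z_u$ bounds $Z$, and hence $H$, for all $W\in\bar B_R$ at once. While $z_u\le1/100$,
$$\mathbb E[\sqrt{z_{u+1}}\,|\,z_u]\le\tfrac12(\sqrt{2.01}+0.1)\sqrt{z_u}\le0.76\sqrt{z_u}.$$
Thus, with probability at least $1-10a^{-1/4}\ge1/2$, the sequence never exceeds $1/100$ and tends to $0$.

It follows that the words lying outside $\mathcal S_{\delta,n}(W)$ for every $W\in\bar B_R$ have asymptotic density at least
$$e^{-O_R(\sqrt{x_*})}\cdot\Omega(1/A)\cdot\tfrac12.$$
As $x_*=O(\ln A)$, this proves the theorem. ∎

## VI. Discussion and extensions

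### A. Comparison with the convolution order

**Remark 1.** The method of [1] designs the code for a single distribution $p$ that can be obtained by circular convolution from every member of the class. For $RA\ge1$, the class $B_R$ contains the uniform law on $\{0,h\}$ for every $h\ne0$. Hence, for odd $a$, each nontrivial Fourier coefficient of $p$ has modulus at most
$$\min_h|\cos(\pi h\omega/a)|=\sin(\pi/2a).$$
Parseval's identity gives $a\sum_xp(x)^2\le1+\pi^2/4a$, so $1-H(p)\le4/(aA)$. That method therefore saves at most $4/a$ bits per symbol, whereas Theorem 4 saves at least $e^{-c\sqrt{\ln A}}$ bits.

### B. What remains open

1. *The lower-order factor.* The bounds in (1) fix the exponent of $\log a$. They do not decide whether the number of bits saved, $(1-C_{\rm pol}(B_R))A$, tends to infinity. They are also asymptotic, and give no numerical estimate for small alphabets.

2. *Other kernels and decoders.* Theorem 3 and the sharpness in Theorem 2 concern Arıkan's kernel with SC decoding in the natural order. They do not apply to decoders that use later stored components, or to modified constructions such as [7], [8]. It would be interesting to know whether some other kernel of bounded size keeps the compound rate away from $1$ as $a\to\infty$.

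## References

[1] E. Abbe, "Universal polar coding and sparse recovery," arXiv:1012.0367, 2010.

[2] E. Arıkan, "Source polarization," *Proc. IEEE ISIT*, 2010.

[3] E. Şaşoğlu, E. Telatar and E. Arıkan, "Polarization for arbitrary discrete memoryless channels," *Proc. IEEE ITW*, 2009.

[4] E. Şaşoğlu, "Polarization and polar codes," *Found. Trends Commun. Inf. Theory*, vol. 8, 2012.

[5] S. H. Hassani, S. B. Korada and R. Urbanke, "The compound capacity of polar codes," arXiv:0907.3291, 2009.

[6] D. Sutter and J. M. Renes, "Universal polar codes for more capable and less noisy channels and sources," *Proc. IEEE ISIT*, 2014.

[7] S. H. Hassani and R. Urbanke, "Universal polar codes," *Proc. IEEE ISIT*, 2014.

[8] E. Şaşoğlu and L. Wang, "Universal polarization," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[9] V. Guruswami and A. Velingker, "An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets," *Proc. CCC*, 2015.

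[10] S. M. Sriramu, L. Gavalakis, I. Kontoyiannis and A. B. Wagner, "Polarization on bounded Euclidean spaces and more general compact groups," arXiv:2610.32760, 2026.

[11] D. Micciancio and O. Regev, "Worst-case to average-case reductions based on Gaussian measures," *SIAM J. Comput.*, vol. 37, 2007.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: boundary and entropy," *Ann. Probab.*, vol. 11, 1983.

[14] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[15] R. Mori and T. Tanaka, "Source and channel polarization over finite fields and Reed–Solomon matrices," *IEEE Trans. Inf. Theory*, vol. 60, 2014.
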